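# Identification in Polytree-Shaped Structural Causal Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification problem for linear structural causal models (SCMs) asks which direct effects are determined by the observed covariances. It can be solved in polynomial time for tree-shaped SCMs, in which no node has more than one parent. We solve it for SCMs whose directed edges form an arbitrarily oriented forest, with no bound on the number of parents. Following the usual convention for exogenous variables, any two roots are joined by a bidirected edge. All other confounding is arbitrary. For every direct effect, our randomized polynomial-time algorithm decides whether it is rationally identifiable, has finitely many but several solutions, or has infinitely many. The algorithm does not enumerate solutions: we show that counting them is #P-hard, even with at most two parents per node.

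## 1 Introduction

Many causal questions have to be answered from observational data, because the corresponding experiment cannot be run. Before estimating an effect, one needs to know whether the data and the assumptions determine it at all.

We study this question for *linear structural causal models* [Bollen, 1989]. Such a model is given by a mixed graph $M=(V,D,B)$. Each node $i$ stands for a random variable $V_i=\sum_{p\to i}\lambda_{p,i}V_p+\varepsilon_i$, where the sum runs over the directed edges into $i$. The errors have covariance matrix $\Omega=(\omega_{i,j})$. For $i\ne j$, we require $\omega_{i,j}=0$ unless $i\leftrightarrow j$ is a bidirected edge. With $\Lambda=(\lambda_{p,i})$, the observed covariance matrix is

$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}. \tag{1}$$

The classical way to recover $\Lambda$ from $\Sigma$ uses instrumental variables. It proceeds node by node and needs a place to start. The model in Figure 1 offers no such place. For $N=5$, its equations have 24 complex solutions. For $N=6$, all twelve effects are nevertheless determined (Section 5).

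$$p_i\longrightarrow i\longleftarrow q_i\qquad (i=1,\dots,N)$$

*Figure 1: A system of $N$ regressions. All bidirected edges are present except those among $1,\dots,N$.*

**Definition 1** (Identification). A parameter $\lambda_{p,i}$ is *(rationally) identifiable* if, under (1), it equals a rational function of the entries of $\Sigma$. It is *finite* if it is algebraic over these entries.

Equivalently, for a generic $\Sigma$ in the model, the parameter takes one value, respectively finitely many values, on the complex solutions of (1). Rational identifiability is the notion decided by Gröbner basis methods. It implies generic identifiability over the reals, and the two notions agree for tree-shaped SCMs [van der Zander, 2027].

### 1.1 Previous results

The half-trek criterion [Foygel et al., 2012] and auxiliary cutsets [Kumor et al., 2020] can be tested in polynomial time, but they miss identifiable parameters. Finiteness is decided by the rank of a Jacobian matrix. The difficult part is to distinguish one solution from several. The known general methods for this take at least exponential time [García-Puente et al., 2010; Dörfler et al., 2024]. Hollering et al. [2026] find identifying formulas of bounded degree in quasi-polynomial time. Tian [2009] gives a complete procedure under a strong restriction on the bidirected edges.

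Van der Zander et al. [2022] introduced *tree-shaped* SCMs. They have one root, every other node has one parent, and the bidirected edges are arbitrary. Gupta and Bläser [2024] gave a complete randomized polynomial-time algorithm for them, and Briefs and Bläser [2025] reduced its running time to $O(n^3\log^2n)$ for $n$ nodes. Van der Zander [2027] then found a graphical criterion that can be tested deterministically in time $O(n^2)$. All these results rely on having one unknown per node. A value can then be propagated along the missing bidirected edges by Möbius transformations, and every parameter has one, two, or infinitely many solutions.

### 1.2 Our results

A *root* is a node without parents.

**Definition 2.** An SCM is *polytree-shaped* if its directed edges form a forest when their directions are ignored, and any two roots are joined by a bidirected edge.

The second condition says that the exogenous variables have a free covariance matrix. It is void if there is one root, so every tree-shaped SCM is polytree-shaped.

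Our main result, Theorem 1, is a complete randomized polynomial-time identification algorithm for polytree-shaped SCMs. Any number of nodes may have any number of parents. To our knowledge, this is the first complete polynomial-time algorithm for a class that contains all tree-shaped SCMs and has unbounded in-degree. In contrast to trees, computing the number of solutions is #P-hard in this class (Proposition 1).

The proof has three parts:

1. We use linear dependencies among the linearized equations, called *stresses*, to certify that parameters are identifiable. This idea comes from the theory of global rigidity [Connelly, 2005; Gortler et al., 2010].
2. We show that, once these certificates are exhausted, all dependencies lie in a subsystem that can be solved explicitly (Lemma 4).
3. We use the independence of the other equations to decide whether a second solution exists. We choose the two coefficient matrices first and then construct covariances that fit both (Lemma 6).

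The algorithm decides identifiability but does not output formulas, and we have not optimized its exponent. We leave two questions open: whether the condition on the roots can be dropped, and whether rational and real generic identifiability agree on this class.

Section 2 fixes notation. Section 3 adapts the method for trees. Section 4 presents the algorithm, and Section 5 treats counting and Figure 1. Appendix A contains the omitted proofs, and Appendix B explains how the computations are carried out.

## 2 Generic identification

Let $M$ be polytree-shaped with root set $R$. Let $H$ be the set of *missing edges*, that is, pairs of distinct nodes not joined in $B$. No missing edge joins two roots.

Write $X=I-\Lambda$. The $i$th column $x_i$ of $X$ is supported on the *family* $F_i$, which consists of $i$ and its parents. By (1), $\omega_{i,j}=x_i^T\Sigma x_j$. Primed symbols will refer to a second matrix $\Lambda'$.

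**Instances.** The algorithm will drop equations and declare quantities to be known. A *ratio* is a triple $\rho=(i,a,b)$ with distinct $a,b\in F_i$. Its value is $\rho(\Lambda)=x_i(a)/x_i(b)$. In particular, $(i,p,i)$ has the value $-\lambda_{p,i}$.

A set $P$ of ratios generates an equivalence relation on each family. We always close $P$ under these relations, and write $P+\rho$ for the closure of $P\cup\{\rho\}$. Let $\kappa_i$ be the number of classes in $F_i$. The node $i$ is

- *fixed* if $\kappa_i=1$,
- *thin* if $\kappa_i=2$,
- *thick* if $\kappa_i\ge3$.

Thin and thick nodes are called *moving*. The classes of $F_i$ that do not contain $i$ are its *parent classes*.

An *instance* is a pair $(C,P)$ with $C\subseteq H$. From now on, "edge" and "neighbor" refer to $C$. Let $\Theta_C$ be the set of complex pairs $\theta=(\Lambda,\Omega)$ in which all directed edges have nonzero coefficients and $\Omega$ is symmetric and zero on $C$. Put

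$$\phi(\theta)=\bigl(\Sigma,(\rho(\Lambda))_{\rho\in P}\bigr),$$

and let $Y(C,P)$ be the Zariski closure of $\phi(\Theta_C)$. This variety is irreducible.

A point $\theta\in\Theta_C$ is *generic* if its free coordinates are algebraically independent over $\mathbb Q$. Any two generic points are conjugate under an automorphism of $\mathbb C$, so the properties of instances defined below do not depend on which one we take. Fix a generic $\theta$. A *solution* is a matrix $\Lambda'$ with nonzero edge coefficients such that

$$x_i'^T\Sigma x_j'=0\quad(\{i,j\}\in C),\qquad \rho(\Lambda')=\rho(\Lambda)\quad(\rho\in P). \tag{2}$$

The solutions correspond to the points $\theta'\in\Theta_C$ with $\phi(\theta')=\phi(\theta)$. We call a solution generic if $\theta'$ is generic.

Let $\mathcal F$ be the set of solutions, $k=\mathbb Q(\phi(\theta))$, and $G=\operatorname{Aut}(\mathbb C/k)$. We use the following standard facts about generic fibers in characteristic zero; see Mumford [1976] for background.

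- **(F1)** $\mathcal F$ has pure dimension $f=\dim\Theta_C-\dim Y(C,P)$. At a generic point, the differential of $\phi$ maps onto the tangent space of $Y(C,P)$.
- **(F2)** A solution is generic iff its transcendence degree over $k$ is $f$. The generic solutions are dense in $\mathcal F$ and form one $G$-orbit.
- **(F3)** A ratio $\rho$ is constant on $\mathcal F$ iff $\rho(\Lambda)\in k$. We then call it *identifiable* in $(C,P)$. It takes finitely many values iff $\dim Y(C,P+\rho)=\dim Y(C,P)$. We then call it *finite*. Otherwise it is nonconstant on every irreducible component of $\mathcal F$.
- **(F4)** Let $C'\subseteq C$ and $P\subseteq P'$. Then $Y(C,P)\subseteq Y(C',P)$. If $Y(C,P')=Y(C',P')$, then $Y(C,P)=Y(C',P)$, by projection.

Let $E_i$ be the span of the restrictions $x_i|_A$ to the classes $A$ of $F_i$. The conditions on the ratios in (2) say that $x_i'\in E_i$. Since $x_i'(i)=1$, node $i$ has $\kappa_i-1$ unknowns. Let $J$ be the Jacobian of the edge equations in these unknowns, evaluated at $\Lambda$. By (F1), its kernel has dimension $f$.

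**Scalings.** The directed edges form a forest, so we can choose nonzero numbers $c_v\in\mathbb Q(\Lambda)$ with $\lambda_{p,i}=c_i/c_p$. Likewise, every $\Lambda'$ has a *scaling* $d$ with $\lambda'_{p,i}=\lambda_{p,i}d_i/d_p$. The ratio $(i,a,b)$ has the same value at $\Lambda$ and $\Lambda'$ iff $d_a=d_b$.

The *type* of a vector $d\in\mathbb C^V$ is the set of ratios $(i,a,b)$ with $d_a=d_b$. The type of $\Lambda'$ is the type of its scaling. Thus a solution of type $P$ changes every ratio outside $P$.

Let $\xi_v^T$ be row $v$ of $X^{-1}$. Its entry at $a$ is $c_a/c_v$ if $v$ is an ancestor of $a$ or equals $a$, and is zero otherwise. By (1),

$$x_j^T\Sigma v=\sum_{w\in V}\omega_{j,w}\,\xi_w^Tv\qquad(v\in\mathbb C^V). \tag{3}$$

Let $R_p$ be the set of roots among $p$ and its ancestors. For different parents of one node, these sets are nonempty and disjoint. For a parent class $A$ of $F_u$, put $R_A=\bigcup_{p\in A}R_p$. Then for every root $r$,

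$$\xi_r^T(x_u|_A)\ne0\iff r\in R_A. \tag{4}$$

## 3 The method for trees

We will give five rules that add identifiable ratios to $P$. They do not change $\mathcal F$. Each rule is used only when the earlier ones add nothing. The first two adapt the known method for trees.

For a node $j$, let $E_j^0$ be the space of all $v\in E_j$ with $x_l^T\Sigma v=0$ for every fixed neighbor $l$ of $j$. Every solution has $x_j'\in E_j^0$, which justifies the first rule.

**Rule 1.** Add each ratio $(j,a,b)$ such that $v(a)x_j(b)=v(b)x_j(a)$ for all $v\in E_j^0$.

Suppose that this adds nothing. Let $j$ be thin, and let $\alpha_j$ be the restriction of $x_j$ to its parent class. Then $E_j^0=E_j$, so the edges between $j$ and fixed nodes impose no condition. Moreover, $j$ has no neighbor in $R$, because $x_r^T\Sigma\alpha_j\ne0$ for every root $r$ by (3) and (4).

A *thin component* is a connected component $K$ of the graph induced by $C$ on the thin nodes. For $j\in K$, write $x_j'=x_j+t_j\alpha_j$. An edge of $K$ gives the equation

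$$a_{i,j}t_j+a_{j,i}t_i+q_{i,j}t_it_j=0,\qquad a_{i,j}=x_i^T\Sigma\alpha_j,\quad q_{i,j}=\alpha_i^T\Sigma\alpha_j.$$

All $\omega_{i,r}$ with $r\in R$ are free parameters, so $a_{i,j}\ne0$ by (3) and (4). Hence the $t_j$ with $j\in K$ are either all zero or all nonzero. In the second case, we substitute $\zeta_j=1/t_j$, as van der Zander [2027] does, and obtain

$$a_{i,j}\zeta_i+a_{j,i}\zeta_j+q_{i,j}=0. \tag{5}$$

Since $K$ is connected, the solution set of (5) is empty, a point, or a line on which every coordinate is nonconstant. A point $\zeta$ gives nonzero edge coefficients iff $\zeta_j\notin\{0,-1\}$ for all $j$.

**Rule 2.** If (5) has no such solution, add all ratios of the nodes of $K$.

If this adds nothing, every thin component is of one of two kinds:

- A *rigid* component has exactly one solution besides $t=0$.
- For a *flexible* component, (5) defines a line. Its solutions, including $t=0$, form an irreducible rational curve.

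The rows of $J$ belonging to $K$ are the forms $a_{i,j}t_j+a_{j,i}t_i$. Taking reciprocals matches their nonzero common zeros with the nonzero solutions of the homogeneous version of (5). Their kernel therefore has dimension $0$ if $K$ is rigid and $1$ if $K$ is flexible.

In a tree-shaped SCM there are no thick nodes, and these two rules solve the problem.

## 4 An algorithm for polytrees

### 4.1 Stresses

A *stress* at $\theta$ is a symmetric matrix $S$ supported on $C$ such that

$$v^T\Sigma\sum_jS_{i,j}x_j=0\qquad\text{for all } i\in V,\ v\in E_i.$$

For $v=x_i$ this holds automatically. So the stresses are exactly the linear dependencies among the rows of $J$. The following lemma is the analogue of the argument of Connelly [2005] that equivalent generic frameworks share their stresses.

**Lemma 1.** *Let $\Lambda'$ be a generic solution. For every stress $S$ at $\theta$, there is a stress $S'$ at $\theta'$ with $XSX^T=X'S'X'^T$.*

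We turn this identity into linear conditions on the scaling. For $d\in\mathbb C^V$, define

$$h_j=c_j\sum_{p\to j}(d_j-d_p)\,\mathbf 1_{R_p}\in\mathbb C^R.$$

This vector is linear in $d$ and vanishes if $d$ is constant on $F_j$. If $d$ is the scaling of $\Lambda'$, the formula for the entries of $\xi_r'$ gives

$$\xi_r'^Tx_j=\frac{h_j(r)}{c_rd_r}\qquad(r\in R,\ j\notin R). \tag{6}$$

Because the directed edges form a forest, there is little cancellation among the $h_j$.

**Lemma 2.** *Let $d$ have type $P$, and let $h=\sum_j\gamma_jh_j$, where $j$ runs over the moving nodes. If $\gamma_u\ne0$, then*

$$|\operatorname{supp}h|+|\{j\ne u: j\text{ thin},\ \gamma_j\ne0\}|\ \ge\ \kappa_u-1.$$

*In particular, the vectors $h_u$ of the thick nodes are linearly independent, and their span contains no $h_j$ with $j$ thin.*

**Lemma 3.** *Let $\Lambda'$ be a solution with scaling $d$. In this lemma, fixed and moving refer to the type of $d$. Let $S,S'$ be symmetric matrices supported on $C$ with $XSX^T=X'S'X'^T$.*

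*(a) If $r$ is a root and $j$ is moving, then $S_{r,j}=S'_{r,j}=0$.*

*(b) If $i\notin R$ and $S_{i,r}=S'_{i,r}=0$ for all roots $r$, then $\sum_jS_{i,j}h_j=0$.*

The three lemmas are proved in Appendix A.

### 4.2 Three further rules

Let $K$ be a rigid component. A node $u$ is *attached* to $K$ if $\kappa_u=3$ and $u$ has at least two neighbors in $K$. We fix two such neighbors $j,l$. The *cluster* $\hat K$ consists of $K$ and the nodes attached to it.

Consider the $2\times2$ matrix with entries $x_j^T\Sigma(x_u|_A)$ and $x_l^T\Sigma(x_u|_A)$, where $A$ runs over the parent classes of $F_u$. It is invertible. Indeed, take roots $r,s$ from the two sets $R_A$, and set all parameters in $\Omega$ except $\omega_{j,r}$ and $\omega_{l,s}$ to zero. By (3) and (4), the matrix becomes diagonal with nonzero diagonal entries. Hence $x_u$ is the only vector $v$ with

$$v\in E_u,\qquad v(u)=1,\qquad x_j^T\Sigma v=x_l^T\Sigma v=0. \tag{7}$$

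The same holds, with primes, for every generic solution.

Now put the second solution of $K$ in place of $x_j,x_l$ in (7). Suppose that, for every attached node $u$, this system has a unique solution and that this solution has no zero entry on $F_u$. Suppose also that the resulting vectors satisfy all equations inside $\hat K$ and between $\hat K$ and the fixed nodes. We then call these vectors the *flip* of $\hat K$.

On $\hat K$, every generic solution agrees either with $\Lambda$ or with the flip. Generic solutions are dense, so the next rule is correct.

**Rule 3.** Add all ratios of nodes in $\hat K$ that the flip leaves unchanged. If there is no flip, add all ratios of these nodes.

**Rule 4.** If some stress has $S_{r,j}\ne0$ with $r\in R$, add all ratios of $j$.

Rule 4 is correct because, by Lemmas 1 and 3(a), every generic solution has $x_j'=x_j$.

Call a matrix $S$ *balanced* for $d$ if $\sum_jS_{i,j}h_j=0$ for every moving node $i$. Let $\mathcal D$ be the linear space of all $d$ that are constant on the classes of $P$ and for which every stress is balanced.

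**Rule 5.** Add each ratio $(i,a,b)$ such that $d_a=d_b$ for all $d\in\mathcal D$.

Since Rule 4 adds nothing, no stress at $\theta$ or at a generic $\theta'$ has a nonzero entry between a root and a moving node. By Lemmas 1 and 3(b), the scaling of every generic solution lies in $\mathcal D$. So Rule 5 is correct.

An instance is *reduced* if no rule adds a ratio. This is reached after at most $|D|$ steps, since every step merges classes. In a reduced instance, each ratio outside $P$ defines a proper subspace of $\mathcal D$. Hence $\mathcal D$ contains a vector of type $P$.

### 4.3 The structure of reduced instances

An edge of a reduced instance is *basic* if it has a fixed endpoint, or if both endpoints lie in one thin component or in one cluster. The next lemma is the main structural step.

**Lemma 4.** *Let $(C,P)$ be reduced, and let $d\in\mathcal D$ have type $P$. Let $S$ be symmetric, supported on $C$, and balanced for $d$.*

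*(a) If $u$ is thick and $K$ is a thin component, the number of $j\in K$ with $S_{u,j}\ne0$ is not $1$.*

*(b) $S$ is supported on the basic edges.*

*In particular, both statements hold for every stress.*

*Proof.* By Lemma 2, there is a linear functional that vanishes on $h_u$ for all thick $u$ and takes a nonzero value $y_j$ on $h_j$ for all thin $j$. There are also functionals $\pi_u$ with $\pi_u(h_v)=\delta_{u,v}$ for thick $u,v$. Put $N_{j,u}=\pi_u(h_j)$. Applying these functionals to the balance condition at a moving node $i$ gives

$$\sum_{j\text{ thin}}S_{i,j}y_j=0,\qquad S_{i,u}=-\sum_{j\text{ thin}}S_{i,j}N_{j,u}\quad(u\text{ thick}). \tag{8}$$

Let $S_K$ be the $K\times K$ block of $S$. Let $y_K$ and $N_K$ consist of the rows indexed by $K$, and put $T_K=S_KN_K$. By (8), $S_Ky_K=0$, and $S_{i,u}=-(T_K)_{i,u}$ for $i\in K$. Since $y_K^TT_K=0$, no column of $T_K$ has exactly one nonzero entry. This proves (a).

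For thick nodes $u,v$, equation (8) yields

$$S_{v,u}=\sum_K(N_K^TS_KN_K)_{v,u}.$$

The term of $K$ vanishes unless columns $u$ and $v$ of $T_K$ are both nonzero. In view of (a), statement (b) therefore follows from this claim: *if column $u$ of $T_K$ is nonzero, then $K$ is rigid and $\kappa_u=3$.*

Let $\nu$ be the number of edges of $K$ minus the number of its nodes. Let $\mathcal Z$ be the space of symmetric matrices $Z$ supported on the edges of $K$ with $Zy_K=0$. The map $Z_{i,j}\mapsto y_iy_jZ_{i,j}$ identifies $\mathcal Z$ with the kernel of the unsigned incidence matrix of $K$. If $K$ is not bipartite, then $\dim\mathcal Z=\nu$. If $K$ is bipartite, then $\dim\mathcal Z=\nu+1$, and $\mathcal Z$ is spanned by matrices supported on simple cycles.

Let $\mathcal S$ be the space of stresses supported on the edges of $K$. By Section 3, its dimension is $\nu$ if $K$ is rigid and $\nu+1$ if $K$ is flexible. These stresses are balanced, because $d\in\mathcal D$. Applying (8) to them shows that $\mathcal S\subseteq\mathcal Z$ and that $ZN_K=0$ for all $Z\in\mathcal S$.

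Thus $S_K$ lies in $\mathcal Z$ but not in $\mathcal S$. Comparing dimensions, we find that $K$ is rigid and bipartite, and that $\mathcal Z=\mathcal S+\mathbb CS_K$. The identities

$$\sum_{j\in K}Z_{i,j}h_j-\sum_{v\text{ thick}}(ZN_K)_{i,v}h_v=0\qquad(i\in K)$$

hold for $Z\in\mathcal S$ and for $Z=S_K$, by balance. So they hold on all of $\mathcal Z$.

Since column $u$ of $S_KN_K$ is nonzero, some $Z\in\mathcal Z$ supported on a simple cycle has $(ZN_K)_{i,u}\ne0$ for some $i$. The identity for this $Z$ and $i$ involves $u$ and only two thin nodes. Lemma 2 gives $\kappa_u-1\le2$, which proves the claim. ∎

It follows that *clusters are pairwise disjoint*. Suppose that $u$ is attached to $K$ through $j,l$ and has a neighbor $w$ in another rigid component $K'$. The rows of $J$ for $K$, $K'$, $\{u,j\}$ and $\{u,l\}$ have full column rank on the unknowns of $K\cup K'\cup\{u\}$. So the row of $\{u,w\}$ is a linear combination of them. The resulting stress contradicts Lemma 4(a) for $K'$.

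Let $\mathcal B$ be the solution set of (2) when only the basic edges are imposed. It is the product of the following factors:

- for each cluster, two points;
- for each flexible component, its curve;
- for each thick node $j$ outside the clusters, an open subset of the affine space $\{v\in E_j^0:v(j)=1\}$.

So $\mathcal B$ has pure dimension, say $f_0$. Factor by factor, we see that $f_0$ is also the dimension of the kernel of the basic rows of $J$.

Every ratio outside $P$ is either changed by a flip (Rule 3) or nonconstant on its factor (Rules 1 and 2). Hence the points of type $P$ in $\mathcal B$ form a nonempty irreducible set $\mathcal B^*$ of dimension $f_0$. It has an explicit rational parametrization over $\mathbb Q(\theta)$.

**Lemma 5.** *Let $(C,P)$ be reduced, with $m$ non-basic edges. Then $f=f_0-m$. Moreover, $Y(C-e,P)=Y(C,P)$ for every non-basic edge $e$.*

*Proof.* By Lemma 4, no dependency among the rows of $J$ involves a non-basic edge. This gives $f=f_0-m$.

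Impose on $\mathcal B$ the non-basic equations other than $e$. The resulting set contains $\Lambda$, so its dimension is at least $f_0-(m-1)=f+1$. It therefore contains a point of transcendence degree at least $f+1$ over $k$. The corresponding $\theta''\in\Theta_{C-e}$ has $\phi(\theta'')=\phi(\theta)$. Its transcendence degree over $\mathbb Q$ is at least

$$\dim Y(C,P)+f+1=\dim\Theta_{C-e}.$$

So $\theta''$ is generic, and $\phi(\theta)$ is a generic point of both varieties. ∎

Call an instance *tight* if $Y(C-e,P)\ne Y(C,P)$ for all $e\in C$. Tight instances can be solved explicitly.

**Corollary 1.** *In a tight instance, every finite ratio takes at most two values. We can compute disjoint sets $U_1,\dots,U_\ell$ of ratios with the following property: a set is the set of finite ratios changed by some solution iff it is a union of some of the $U_s$.*

*Proof.* Reduce the instance. It stays tight by (F4). By Lemma 5, all its edges are then basic, so $\mathcal F=\mathcal B$. Let $U_s$ be the set of ratios changed by the flip of the $s$th cluster. ∎

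### 4.4 Solutions that change every unknown ratio

We do not solve the non-basic equations for a given $\Sigma$. Instead we use that they are linear in $\Omega$ once both coefficient matrices are chosen.

For $z=(\Lambda,\Lambda')$, let $L(z)$ be the linear space of all symmetric $\Omega$, zero on $C$, for which $\Lambda'$ satisfies all edge equations. For a reduced instance, consider the following test.

1. Choose $\Lambda^*\in\mathcal B^*$ generic over $\mathbb Q(\theta)$, and put $z^*=(\Lambda,\Lambda^*)$.
2. Choose $\Omega^*\in L(z^*)$ generic over $\mathbb Q(z^*)$.
3. Accept iff $(\Lambda,\Omega^*)$ is a generic point of $\Theta_C$.

The last step is a Jacobian rank computation.

**Lemma 6.** *An instance $(C,P)$ has a solution of type $P$ iff it is reduced and the test accepts. Any two solutions of type $P$ that have transcendence degree $f$ over $\mathbb Q(\theta)$ are conjugate over $\mathbb Q(\theta)$.*

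The proof, given in Appendix A, uses Lemma 4 to rule out solutions that arise only from special pairs $z$.

### 4.5 The complete algorithm

Call $(C,P)$ *minimal* if it has a finite ratio outside $P$, and no edge can be deleted while preserving both this property and $Y(C,P)$.

For a minimal instance, let $\Phi$ be the set of finite ratios outside $P$. Let $\mathcal W$ be the finite set of value vectors $\Phi(\Lambda')$ of the solutions. By (F2), $G$ acts transitively on $\mathcal W$. The *pattern* of a pair $(v,v')\in\mathcal W^2$ is the set of ratios in $\Phi$ on which $v$ and $v'$ differ.

**Lemma 7.** *In a minimal instance, two pairs with the same pattern lie in the same $G$-orbit. We can compute a list $\mathcal L$ of patterns such that every pattern is a union of members of $\mathcal L$.*

*Proof.* For $\psi\in\Phi$, the instance $(C,P+\psi)$ is tight. Otherwise, by (F3) and (F4), deleting some edge would preserve both $Y(C,P)$ and the finiteness of $\psi$.

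By transitivity, it suffices to compare pairs $(v,v')$ and $(v,v'')$ with $v=\Phi(\Lambda)$. Suppose first that their common pattern omits some $\psi\in\Phi$. Then $v'$ and $v''$ come from solutions of $(C,P+\psi)$. By Corollary 1, each ratio in $\Phi$ takes at most two values there, so $v'=v''$.

Suppose now that the pattern is $\Phi$. Take irreducible components of $\mathcal F$ with values $v'$ and $v''$. In each, choose a point of transcendence degree $f$ over $\mathbb Q(\theta)$. By (F3), these points also change every ratio that is not finite, so they have type $P$. By Lemma 6, an automorphism fixing $\theta$ maps one to the other. It belongs to $G$, fixes $v$, and maps $v'$ to $v''$.

For every $\psi\in\Phi$, put into $\mathcal L$ the sets $U_s\cap\Phi$ obtained from Corollary 1 for $(C,P+\psi)$. Add $\Phi$ if there is a solution of type $P$. The two cases above show that this list has the required property. ∎

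Algorithm 1 repeatedly declares the finite ratios of a minimal instance to be known. Before doing so, it checks that their ambiguity can be realized without changing the target parameter.

**Algorithm 1** Identification in polytree-shaped SCMs

*Input:* A polytree-shaped SCM and a directed edge $p\to i$.

1. Put $\chi=(i,p,i)$, $C=H$ and $P=\emptyset$. If $\chi$ is not finite, return "infinitely many solutions".
2. Delete edges from $C$, one at a time, as long as this can be done without changing $Y(C,\{\chi\})$.
3. While $\chi\notin P$:
   - (a) Starting from $C_1=C$, delete edges, preserving $Y(C_1,P)$ and the existence of a finite ratio outside $P$, until $(C_1,P)$ is minimal. Compute its $\Phi$ and $\mathcal L$.
   - (b) Compute the sets $U_s$ of the tight instance $(C,P+\chi)$.
   - (c) If some member of $\mathcal L$ is not a union of sets $U_s\cap\Phi$, return "finite, but not identifiable".
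   - (d) Replace $P$ by $P+\Phi$.
4. Return "identifiable".

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given a polytree-shaped SCM on $n$ nodes, decides for every parameter $\lambda_{p,i}$ whether it is rationally identifiable, finite but not rationally identifiable, or not finite. Its error probability is at most $2^{-n}$.*

*Proof.* Step 1 is correct by (F3). Whether $\chi$ is identifiable or finite depends only on $Y(C,\{\chi\})$, so Step 2 preserves the answer. Afterwards $(C,P+\chi)$ is tight, and by (F4) it stays tight as $P$ grows.

We show that each pass through the loop either returns the correct answer or preserves whether $\chi$ is identifiable in $(C,P)$. This suffices, since $\chi$ is identifiable once it belongs to $P$.

Let $\theta$ be generic in $\Theta_C$. Since $Y(C_1,P)=Y(C,P)$, the point $\phi(\theta)$ is also the image of a generic point of $\Theta_{C_1}$. We may therefore use the same $\Sigma$, $k$ and $G$ for both instances. The solutions of $(C,P)$ form a nonempty $G$-stable subset of the solutions of $(C_1,P)$, so they attain every vector in $\mathcal W$.

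Put $v=\Phi(\Lambda)$. By transitivity, every pattern is the pattern of $(v,\Phi(\Lambda'))$ for some solution $\Lambda'$ of $(C,P)$. By Corollary 1, the patterns obtained from solutions with $\chi(\Lambda')=\chi(\Lambda)$ are exactly the unions of sets $U_s\cap\Phi$. If Step (c) returns, then some solution changes $\chi$, and the answer is correct.

Otherwise, every pattern is obtained from a solution that preserves $\chi$. Suppose that $\chi$ is identifiable in $(C,P+\Phi)$, that is, $\chi(\Lambda)\in k(v)$. Then

$$\bar\chi(gv)=g(\chi(\Lambda))\qquad(g\in G)$$

defines a $G$-equivariant function on $\mathcal W$. By (F2), we have $\chi(\Lambda')=\bar\chi(\Phi(\Lambda'))$ for all generic solutions of $(C,P)$. This extends to all solutions, because finite ratios are constant on irreducible components.

Let $\Lambda'$ be any solution. Choose a solution $\Lambda''$ that gives the same pattern and preserves $\chi$. By Lemma 7, some $g\in G$ fixes $v$ and maps $\Phi(\Lambda'')$ to $\Phi(\Lambda')$. Hence

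$$\chi(\Lambda')=g(\chi(\Lambda''))=g(\bar\chi(v))=\bar\chi(v)=\chi(\Lambda).$$

So $\chi$ is already identifiable in $(C,P)$. The converse is immediate, and Step (d) preserves the answer.

Each pass merges classes, so there are at most $|D|$ passes. Appendix B shows that all steps run in randomized polynomial time with the stated error bound. ∎

## 5 Counting solutions

For trees, the number of solutions can be read off the rigid and flexible components. For polytrees, this number is hard to compute.

**Proposition 1.** *Computing the generic number of complex solutions of a polytree-shaped SCM is #P-hard, even if every node has at most two parents.*

*Proof.* Let $\Gamma$ be a simple graph in which every vertex $i$ has positive even degree $2k_i$. Give $i$ its own $k_i$ roots as parents, and let the missing edges be the edges of $\Gamma$.

Regard $x_i'$ as a point of $\mathbb P^{k_i}$. Different equations use disjoint sets of entries of $\Sigma$. For a general symmetric $\Sigma$, they are therefore $\sum_ik_i$ general bilinear equations on $\prod_i\mathbb P^{k_i}$. By Bertini's theorem, they meet transversally and outside the coordinate hyperplanes. By the multihomogeneous Bézout theorem, the number of solutions is the coefficient of $\prod_i\eta_i^{k_i}$ in

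$$\prod_{\{i,j\}\in\Gamma}(\eta_i+\eta_j).$$

This is the number of Eulerian orientations of $\Gamma$. It is positive, so $Y(H,\emptyset)$ is the space of all symmetric matrices, and we have found the generic number of solutions.

Counting Eulerian orientations is #P-hard [Mihail and Winkler, 1996], even for 4-regular multigraphs [Huang and Lu, 2016]. Subdividing edges makes the graph simple and preserves the count. Then $k_i\le2$ for all $i$. ∎

We return to Figure 1. For $N=5$, the number of solutions is the number of Eulerian orientations of $K_5$, which is 24.

For $N=6$, the matrix $J$ has 15 rows and 12 columns, so there is a nonzero stress. By symmetry, every missing edge lies in the support of some stress. The vectors $h_1,\dots,h_6$ have disjoint supports, so balance forces all of them to vanish. Rule 5 therefore identifies all twelve effects.

The half-trek criterion identifies none of them. The only possible instruments for a node $i$ are the other nodes $j\le N$, and each is reached by the half-trek $i\leftrightarrow p_j\to j$. So each would have to be identified before $i$. Briefs and Bläser [2025, Proposition 3] describe the same obstruction for trees.

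## A Omitted proofs

**Proof of Lemma 1.** Differentiate $\Omega=X^T\Sigma X$. For every symmetric matrix $S$, this gives

$$\operatorname{tr}(XSX^T\dot\Sigma)=\operatorname{tr}(S\dot\Omega)-2\sum_i\dot x_i^T\Sigma\sum_jS_{i,j}x_j.$$

Consider the tangent vectors of $\Theta_C$ at $\theta$ along which the ratios in $P$ have derivative zero. For these, $\dot\Omega$ is any symmetric matrix that is zero on $C$, and $\dot x_i$ is any vector in $E_i$ with $\dot x_i(i)=0$. The right-hand side vanishes for all of them iff $S$ is a stress.

By (F1), the corresponding matrices $\dot\Sigma$ form the space

$$\{\dot\Sigma:(\dot\Sigma,0)\text{ is tangent to }Y(C,P)\text{ at }\phi(\theta)\}.$$

Its annihilator is thus $\{XSX^T:S\text{ a stress at }\theta\}$. The space depends only on $\phi(\theta)=\phi(\theta')$, so the same argument at $\theta'$ yields the same annihilator. ∎

**Proof of Lemma 2.** Put $\gamma_j=0$ for fixed $j$. Working upward from the sinks, define

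$$w(a)=\sum_{a\to j}\beta_{a,j},\qquad \beta_{a,j}=w(j)+\gamma_jc_j(d_j-d_a)\quad(j\notin R,\ a\in F_j).$$

Directed paths are unique. Hence $w(a)$ is the sum of $\gamma_jc_j(d_j-d_p)$ over all directed edges $p\to j$ such that $p$ is $a$ or a descendant of $a$. In particular, $w(r)=h(r)$ for every root $r$.

Consider the bipartite incidence graph between the nodes and the families $F_j$ with $j\notin R$. Contracting the pairs $\{j,F_j\}$ gives the underlying undirected graph of $(V,D)$, so the incidence graph is a forest. Keep only the incidences $(a,F_j)$ with $\beta_{a,j}\ne0$. We determine which vertices can then have degree one.

- A node $a\notin R$ cannot, because $\beta_{a,a}=\sum_{a\to j}\beta_{a,j}$.
- A root $r$ of degree one has $h(r)\ne0$.
- If $\gamma_j=0$, all $\beta_{a,j}$ with $a\in F_j$ are equal. Since $|F_j|\ge2$, the degree of $F_j$ is not one.
- If $\gamma_j\ne0$, then $\beta_{a,j}$ vanishes on at most one class, because $d$ has type $P$. So $F_j$ has degree at least $\kappa_j-1$, and it has degree one only if $j$ is thin.

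The vertex $F_u$ has degree at least $\kappa_u-1$, and every branch at this vertex contains a leaf. Each of these leaves is a root in $\operatorname{supp}h$ or the family of a thin node $j\ne u$ with $\gamma_j\ne0$. This proves the inequality.

For the last assertion, apply the inequality to a nontrivial vanishing combination with at most one thin node. Take $u$ to be that thin node if there is one. The left-hand side is then zero, a contradiction. ∎

**Proof of Lemma 3.** Throughout, classes refer to the type of $d$. We first show that

$$\text{a moving node } j \text{ has at most } \kappa_j-2 \text{ neighbors in } R. \tag{9}$$

Suppose that $Z\subseteq R$ consists of $\kappa_j-1$ neighbors of $j$. The vector $x_j-x_j'$ is a nonzero combination of the vectors $x_j|_A$, where $A$ runs over the parent classes. It satisfies $x_r^T\Sigma(x_j-x_j')=0$ for $r\in Z$, because $x_r'=x_r$. So the square matrix $(x_r^T\Sigma(x_j|_A))_{r\in Z,A}$ is singular.

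We show that its determinant is a nonzero polynomial in $\theta$, which is a contradiction. No missing edge joins two roots, so we may specialize $\Omega$ to any symmetric matrix supported on $R\times R$. By (3), our matrix then pairs two subspaces of $\mathbb C^R$ under the form $\Omega$. One is $\mathbb C^Z$. The other is spanned by the vectors $(\xi_s^T(x_j|_A))_{s\in R}$, which are independent by (4).

Two subspaces of equal dimension are paired nondegenerately by some symmetric form. To see this, write them as $W_0\oplus W_1$ and $W_0\oplus W_2$, where $W_0$ is their intersection. Take the orthogonal sum of a nondegenerate form on $W_0$ and a perfect pairing between $W_1$ and $W_2$, and extend it to $\mathbb C^R$. This proves (9).

(a) For $j\notin R$, define the following vectors in $\mathbb C^R$:

$$g_j=(\xi_r'^Tx_j)_r,\qquad g_j'=(\xi_r^Tx_j')_r,\qquad s_j=(S_{r,j})_r,\qquad s_j'=(S'_{r,j})_r.$$

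By (6), the $g_j$ arise from the $h_j$ by a common rescaling of the coordinates, so Lemma 2 applies to them. It also applies to the $g_j'$, by interchanging $\Lambda$ and $\Lambda'$. Both vectors vanish if $j$ is fixed.

Multiply $XSX^T=X'S'X'^T$ by $\xi_r^T$ on the left and by $\xi'_{r'}$ on the right, for all roots $r,r'$. A neighbor of a root is not a root, and it is not thin by (9). We obtain

$$\sum_{j\text{ thick}}s_jg_j^T=\sum_{l\text{ thick}}g_l's_l'^T.$$

The $g_j$ in this equation are linearly independent, and so are the $g_l'$. Hence there are numbers $\mu_{l,j}$ with

$$s_j=\sum_l\mu_{l,j}g_l',\qquad s_l'=\sum_j\mu_{l,j}g_j.$$

If $\mu_{l,j}\ne0$, then Lemma 2 and (9) give

$$\kappa_l-1\le|\operatorname{supp}s_j|\le\kappa_j-2,\qquad \kappa_j-1\le|\operatorname{supp}s_l'|\le\kappa_l-2.$$

These inequalities contradict each other. So $s_j=s_j'=0$ for all thick $j$. For thin $j$, this follows directly from (9).

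(b) Multiply the same identity by $\xi_i^T$ on the left and by $\xi_r'$ on the right. By (6) and the assumption, the left-hand side becomes $\sum_jS_{i,j}h_j(r)/(c_rd_r)$. The right-hand side becomes $\sum_l(\xi_i^Tx_l')S'_{l,r}$. By (a), only fixed nodes $l$ contribute, and they have $x_l'=x_l$. The sum therefore equals $S'_{i,r}=0$. ∎

**Proof of Lemma 6.** If the instance is not reduced, some ratio outside $P$ is identifiable, and no solution has type $P$. So assume that it is reduced, with $m$ non-basic edges. Since $\mathcal B^*$ is irreducible and defined over $\mathbb Q(\theta)$, the tuple $(\theta,\Lambda^*)$ is unique up to an automorphism of $\mathbb C$. Hence so is $z^*$.

Let $\Lambda'$ be a solution of type $P$ with transcendence degree $f$ over $\mathbb Q(\theta)$, and put $z=(\Lambda,\Lambda')$. We claim that

$$z\text{ is conjugate to }z^*,\text{ and }\Omega\text{ is generic in }L(z)\text{ over }\mathbb Q(z). \tag{10}$$

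Define $L_0(z)\supseteq L(z)$ like $L(z)$, but using only the basic equations. We first show that

$$\dim L_0(z)=\dim L(z)+m. \tag{11}$$

A dependency among the linear forms $\Omega\mapsto x_i'^T\Sigma x_j'$, $\{i,j\}\in C$, is a symmetric matrix $S'$ supported on $C$ such that $\operatorname{tr}(X'S'X'^T\Sigma)=0$ for all symmetric $\Omega$ that are zero on $C$. By (1), this means that $S=X^{-1}X'S'X'^TX^{-T}$ is supported on $C$.

Now interchange the roles of $\theta$ and $\theta'$. The point $\theta'$ is generic by (F2), and $\Lambda$ is a generic solution for it. The scaling of this solution has type $P$. As shown after Rule 5, it lies in the space $\mathcal D$ at $\theta'$. By Lemma 3, $S'$ is balanced for this scaling. By Lemma 4, $S'$ is supported on the basic edges. So no dependency involves a non-basic form, which proves (11).

Let $\tau$ be the transcendence degree of $z$ over $\mathbb Q$. Since $\Omega\in L(z)$ and $f=f_0-m$,

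$$\dim\Theta_C+f_0-m=\operatorname{trdeg}(\theta,\Lambda')\le\tau+\dim L(z). \tag{12}$$

Choose $\Omega_0\in L_0(z)$ generic over $\mathbb Q(z)$, and put $\theta_0=(\Lambda,\Omega_0)$. A polynomial over $\mathbb Q$ that vanishes at $\theta_0$ vanishes on $\{\Lambda\}\times L_0(z)$, and hence at $\theta$. So $\theta_0$ is generic in $\Theta_C$. Moreover, $\Lambda'$ lies in the set $\mathcal B^*$ belonging to $\theta_0$. With (11), we get

$$\tau+\dim L(z)+m=\operatorname{trdeg}(\theta_0,\Lambda')\le\dim\Theta_C+f_0. \tag{13}$$

Thus (12) and (13) are both equalities. Equality in (13) says that $\Lambda'$ is generic in $\mathcal B^*$ over $\mathbb Q(\theta_0)$, so $z$ is conjugate to $z^*$. Equality in (12) says that $\Omega$ is generic in $L(z)$. This proves (10).

By (10), the tuple $(\Lambda,\Lambda',\Omega)$ is conjugate to $(\Lambda,\Lambda^*,\Omega^*)$, whichever $\Lambda'$ we started with. Any two such solutions are therefore conjugate by an automorphism that fixes $\theta$.

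It remains to check the test. The solutions of type $P$ form an open subset of $\mathcal F$. If this subset is nonempty, it contains a solution $\Lambda'$ as above. Then $(\Lambda,\Omega^*)$ is conjugate to $\theta$, and the test accepts. Conversely, if the test accepts, then $\Lambda^*$ is a solution of type $P$ for the generic point $(\Lambda,\Omega^*)$. ∎

## B Further details on the algorithm

We represent a generic point by independent indeterminates and compute in a rational function field over $\mathbb Q$. Every step then consists of linear algebra on matrices of polynomial size:

- The dimension of $Y(C,P)$ is the rank of the Jacobian of $\phi$. By (F3), (F4) and irreducibility, such ranks decide finiteness and all comparisons of varieties in Algorithm 1.
- Rules 1–5 and Corollary 1 require solving linear systems and testing entries for zero. For Rules 4 and 5, a basis of the stress space suffices.
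- In Section 4.4, we substitute new indeterminates into the parametrization of $\mathcal B^*$. We compute a basis of $L(z^*)$ and combine its vectors with further new indeterminates. The free coordinates of $(\Lambda,\Omega^*)$ are algebraically independent iff their Jacobian with respect to all indeterminates has rank $\dim\Theta_C$.

These steps use polynomially many field operations and zero tests. The required first derivatives are computed by the chain rule with polynomial overhead.

We never expand a rational function. Each one is stored as a numerator gate and a denominator gate of a shared division-free arithmetic circuit over $\mathbb Z$. A field operation adds a constant number of gates. A zero test is then a polynomial identity test for a circuit of polynomial size. Such a test can be performed in randomized polynomial time, even if the degree is exponential [Ibarra and Moran, 1983].

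If all tests are answered correctly, the algorithm follows its exact execution over the function field. Let $T$ be a polynomial bound on the total number of tests for all parameters. By repetition, we reduce the error probability of each test to $2^{-n}/T$. The union bound then gives the error probability claimed in Theorem 1.
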